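# How Tight Is a Trained Importance-Weighted Bound? Asymptotics for the VR-IWAE Gap along Stochastic Gradient Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a fixed variational density, the Importance-Weighted Auto-Encoder (IWAE) bound with $N$ samples lies within $O(1/N)$ of the marginal log-likelihood. In practice this density is learned, often with a reparameterized (REP) gradient whose Signal-to-Noise Ratio vanishes as $N$ grows. We ask how tight the bound is at the parameters that training visits. We study the long-run average gap for any smooth, strongly log-concave posterior, when the log-scale of a Gaussian variational density is learned with a constant step size. With Adam and REP gradients, the gap is $N^{-\lambda+o(1)}$ as $N\to\infty$ and then the step size tends to zero. The exponent $\lambda<1/2$ is explicit, depends only on Adam's two decay parameters, and is below $0.005$ at their default values. For non-Gaussian posteriors, tuning the parameter $\alpha$ of the VR-IWAE bound improves the rate to $\sqrt{\log N/N}$ and no further. The rate $1/N$ is recovered by Adam with doubly-reparameterized gradients, and also by plain stochastic gradient ascent with REP gradients.

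## 1 Introduction

Variational inference (VI) replaces an intractable marginal log-likelihood with a lower bound that depends on an auxiliary density $q_\phi$. Importance weighting tightens this bound. With $N$ samples, the gap of the IWAE bound (Burda et al., 2016) is $O(1/N)$ (Maddison et al., 2017; Domke and Sheldon, 2018). The VR-IWAE bound (Daudel et al., 2023) adds a parameter $\alpha\in[0,1)$ that tempers the weights.

The rate $1/N$ holds at a fixed $\phi$, but $\phi$ is learned from a gradient estimator whose quality depends on $N$. Rainforth et al. (2018) showed that the Signal-to-Noise Ratio (SNR) of the REP estimator decays like $N^{-1/2}$. Daudel and Roueff (2024) obtained the SNR of the REP and doubly-reparameterized (DREP) estimators for every $\alpha$, and identified a bias-variance tradeoff in $\alpha$.

These results describe a single gradient evaluation. They do not say how much tightness is lost over the course of training, or which $\alpha$ resolves the tradeoff. We answer both questions for a Gaussian family with a learned scale, in any dimension.

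(i) **The tightness exponent of the trained IWAE bound.** With Adam and the REP estimator, the rate $1/N$ becomes $N^{-\lambda+o(1)}$ (Theorem 1). The exponent depends neither on the posterior nor on the dimension. It is $0$ for RMSProp and less than $0.005$ for default Adam.

(ii) **The resolution of the tradeoff in $\alpha$.** There is a threshold at $\alpha\asymp\sqrt{\log N/N}$. For a posterior outside the family, this is also the order of the smallest gap that Adam can attain with REP gradients (Theorem 2).

(iii) **The separate roles of the estimator and the optimizer.** Replacing REP by DREP restores the rate $1/N$. So does replacing Adam by plain stochastic gradient ascent (SGA), which leaves the SNR unchanged (Theorem 3).

All proofs are in the appendix.

## 2 Background

Fix a model and an observation $x$. Write $\ell$ for the marginal log-likelihood, $p$ for the posterior density on $\mathbb R^d$, and $w=p/q_\phi$. For i.i.d. $Z_1,\dots,Z_N\sim q_\phi$, the VR-IWAE bound equals $\ell-\Delta_N^{(\alpha)}(\phi)$, where the *gap* is

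$$\Delta_N^{(\alpha)}(\phi)=-\frac1{1-\alpha}\,\mathbb E\log\Big(\frac1N\sum_{j=1}^N w(Z_j)^{1-\alpha}\Big).\tag{1}$$

The IWAE bound is the case $\alpha=0$. Two known properties frame our study.

(i) *Tightness.* Jensen's inequality gives

$$\Delta_N^{(\alpha)}\ge\Delta_N^{(\alpha')}\ge0\quad(\alpha\ge\alpha'\ge0),\qquad \Delta_N^{(\alpha)}(\phi)\ge-\frac1{1-\alpha}\log\int p^{1-\alpha}q_\phi^\alpha .\tag{2}$$

The last expression is the gap of the Variational Rényi (VR) bound of Li and Turner (2016). Under moment conditions, it differs from $\Delta_N^{(\alpha)}(\phi)$ by $O(1/N)$ at each fixed $\phi$ (Daudel et al., 2023).

(ii) *Gradient estimation.* The REP estimator and the DREP estimator (Tucker et al., 2019; Daudel et al., 2023) are both unbiased for the gradient of the bound in $\phi$. Their SNR is generically of order $\sqrt N$. The exception is REP with $\alpha=0$, where it is of order $N^{-1/2}$ (Daudel and Roueff, 2024).

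## 3 Analyzing the Gap of the Trained Bound

### 3.1 Notation and definitions

We make two assumptions throughout.

**(A1)** $p=e^{-V}$, where $V$ is $C^1$ and $\mu|z|^2\le\langle z,\nabla V(z)\rangle\le K|z|^2$ for some $0<\mu\le K$.

**(A2)** $q_\phi=\mathcal N(0,e^{2\phi}I_d)$ with $\phi\in[\phi_-,\infty)$, where $e^{2\phi_-}>2/(3\mu)$.

Assumption (A1) holds if $V$ is strongly convex with Lipschitz gradient and the origin is placed at the mode. Bayesian logistic regression with a Gaussian prior is an example. A floor on the scale is common in the theory of VI (Domke, 2020), and ours gives the weights a third moment. When $p=\mathcal N(0,\mu^{-1}I_d)$, it allows the family to contain $p$.

Set

$$\psi(z)=d-\langle z,\nabla V(z)\rangle,\qquad \tilde\psi(z)=e^{-2\phi}|z|^2-\langle z,\nabla V(z)\rangle,\tag{3}$$

and $\pi_j=w(Z_j)^{1-\alpha}/\sum_k w(Z_k)^{1-\alpha}$. With the reparameterization $Z=e^\phi\varepsilon$, the two estimators are

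$$g^{\mathrm{REP}}=\sum_{j=1}^N\pi_j\,\psi(Z_j),\qquad g^{\mathrm{DREP}}=\sum_{j=1}^N\big(\alpha\pi_j+(1-\alpha)\pi_j^2\big)\,\tilde\psi(Z_j).\tag{4}$$

**Definition 1 (Optimizers).** Let $g_t$ be one of the estimators (4), computed at $\phi_{t-1}$ from fresh samples. Let $\eta>0$, $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. *Adam* (Kingma and Ba, 2015) starts from $\phi_0\ge\phi_-$ and $m_0=v_0=0$, and iterates

$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad u_t=m_t/\sqrt{v_t},\tag{5}$$

$$\phi_t=\max(\phi_-,\ \phi_{t-1}+\eta u_t),\tag{6}$$

with $0/0=0$. *RMSProp* is the case $\beta_1=0$. *Plain SGA* is (6) with $g_t$ in place of $u_t$.

We omit Adam's bias correction and its numerical offset in the denominator. With $\vartheta=\beta_1/\sqrt{\beta_2}<1$, (5) gives

$$u_t=\vartheta_tu_{t-1}+e_t,\qquad 0\le\vartheta_t\le\vartheta,\qquad e_t=(1-\beta_1)g_t/\sqrt{v_t}.\tag{7}$$

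Hence $|u_t|\le C_0:=(1-\beta_1)/\big((1-\vartheta)\sqrt{1-\beta_2}\big)$.

**Definition 2 (Trained gap).** We denote by $\underline G_N^{(\alpha)}$ and $\overline G_N^{(\alpha)}$ the lower and upper limits, as $T\to\infty$, of

$$\frac1T\sum_{t<T}\mathbb E\,\Delta_N^{(\alpha)}(\phi_t).\tag{8}$$

### 3.2 Key technical result on Adam under scale-dependent noise

The natural coordinates for the problem are

$$\rho=e^{d\phi}/N,\qquad y=\log\rho,\qquad h=d\eta .$$

Up to constants, $1/\rho$ is the effective sample size. A bounded $\phi$ corresponds to $y=-\log N+O(1)$, and the gap is of order one when $y=O(1)$. Between these levels, the REP estimator with $\alpha=0$ is approximately a centered Gaussian variable with variance proportional to $e^y$. We therefore need to know how likely Adam is to cross this range when it receives only noise.

Let $(\zeta_t)_{t\in\mathbb Z}$ be i.i.d. standard normal. Put $a_l=(1-\beta_1)\beta_1^l$, $b_l=(1-\beta_2)\beta_2^l$ and

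$$\bar m_t=\sum_{l\ge0}a_l\zeta_{t-l},\qquad \bar v_t=\sum_{l\ge0}b_l\zeta_{t-l}^2,\qquad R_i=\frac{\beta_1^i\,\bar m_0^2}{\sqrt{\bar v_0\bar v_i}}.$$

Define

$$\sigma^2=\mathbb ER_0+2\sum_{i\ge1}\mathbb ER_i,\qquad \lambda=\frac1{\sigma^2}\sum_{i\ge1}\mathbb E\Big[R_i\Big(1-\frac{\beta_2^i\bar v_0}{\bar v_i}\Big)\Big].\tag{9}$$

**Proposition 1.**

(i) *Let $\Gamma>0$. Run (5) with $g_t=(\Gamma e^{y_{t-1}})^{1/2}\zeta_t$ and $y_t=y_{t-1}+hu_t$. Start from any deterministic state, possibly depending on $h$, with $|m_0|\le C_0\sqrt{v_0}$ and $v_0\le h^{-3}e^{y_0}$. As $h\to0$, the process $(y_{\lfloor t/h^2\rfloor}-y_0)_{t\ge0}$ converges in law, locally uniformly, to*

$$X_t=\sigma B_t-\tfrac12\lambda\sigma^2t,$$

*where $B$ is a standard Brownian motion.*

(ii) *We have $0\le\lambda<1/2$, and $\lambda=0$ if and only if $\beta_1=0$. If $b_0<1/4$ and $k:=\beta_1\beta_2^{-3/2}<1$, then*

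$$\lambda\le\frac{1-\beta_1}{1+\beta_1}\cdot\frac{b_0k}{(1-k)^2}\cdot\frac{1+2b_0}{(1-2b_0)(1-4b_0)}.\tag{10}$$

*In particular, $\lambda<0.005$ for $(\beta_1,\beta_2)=(0.9,0.999)$.*

Appendix B contains the proof. The process $X$ reaches height $\log N$ with probability $N^{-\lambda}$, which is the source of the rate below.

**Related work.** Proposition 1 is an auxiliary result of a known type. Its proof uses the memory expansion of Cattaneo and Shigida (2025, 2026). Diffusion limits of Adam over $\eta^{-2}$ iterations appear in Li et al. (2025) and Zhang et al. (2026). We give a direct proof because we need the constant (9) and uniformity in the initial state.

### 3.3 Asymptotics of the trained IWAE gap as $N\to\infty$

**Theorem 1.** *Consider Adam with the REP estimator and $\alpha=0$. For every $\epsilon>0$ there is $\eta_0>0$ such that, for each $\eta\le\eta_0$, all sufficiently large $N$ and every $\phi_0$,*

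$$N^{-\lambda-\epsilon}\ \le\ \underline G_N^{(0)}\ \le\ \overline G_N^{(0)}\ \le\ N^{-\lambda+\epsilon}.$$

*Moreover, there are $\delta,C>0$ independent of $N$ with the following property. For every $t\ge0$, with probability at least $N^{-\lambda-\epsilon}$, some iterate $\phi_k$ with $t\le k\le t+C\log N$ satisfies*

$$\Delta_N^{(0)}(\phi_k)\ge\delta\qquad\text{and}\qquad \mathrm{KL}(q_{\phi_k}\|p)\ge\delta N^{2/d}.$$

The proof is given in Appendices D.1 and D.2.

The mechanism is a feedback between the scale and the noise. Widening $q_\phi$ increases the gradient noise, Adam divides this increase out, and $\phi$ keeps diffusing at the same speed. Momentum supplies only the weak restoring drift in Proposition 1. The mean gradient competes with the noise only once the effective sample size has fallen to a level that does not grow with $N$.

**Related work and broader impact.** Rainforth et al. (2018) observed that large $N$ can harm the learning of $\phi$. Recent SNR analyses cover score-function and Wasserstein gradients (Daudel et al., 2026; Jiang et al., 2026). Chérief-Abdellatif et al. (2025) study exact maximizers of the bound, and Surendran et al. (2025) bound gradient norms under decreasing step sizes. We know of no earlier determination of the rate in $N$ of (8).

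Daudel and Roueff (2024) argue that training leads from the regime $\log N=o(\mathrm{KL})$ to the regime of accurate approximation. Theorem 1 shows that Adam also makes the passage in the opposite direction, even if it starts at $q_{\phi_0}=p$. This does not contradict their theorems, which concern one gradient evaluation.

### 3.4 Restoring tightness

We first keep the REP estimator and vary $\alpha$. Write $\alpha_N^\star=\sqrt{\log N/N}$.

**Theorem 2.** *Consider Adam with the REP estimator, and let $0<\epsilon<1/2-\lambda$. For each sufficiently small $\eta$, there are positive constants $A_-,A_+,c,C$ such that the following hold for all sufficiently large $N$ and every $\phi_0$.*

(i) *If $0\le\alpha\le A_-\alpha_N^\star$, then $\underline G_N^{(\alpha)}\ge N^{-\lambda-\epsilon}e^{-C\alpha^2N}$.*

(ii) *If $A_+\alpha_N^\star\le\alpha\le1/2$, then $\overline G_N^{(\alpha)}\le C\alpha$.*

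(iii) *If $p$ is not a member of the variational family, then*

$$c\sqrt{\frac{\log N}N}\ \le\ \inf_{\alpha\in[0,1)}\underline G_N^{(\alpha)}\ \le\ \inf_{\alpha\in[0,1)}\overline G_N^{(\alpha)}\ \le\ C\sqrt{\frac{\log N}N}.$$

Appendices D.1 and D.4 contain the proof.

At a generic fixed $\phi$, tempering adds a signal of order $\alpha$ to a noise of order $N^{-1/2}$. An SNR calculation therefore suggests that any $\alpha\gg N^{-1/2}$ is enough. By (i), it is not: the exponent stays at most $\lambda+\epsilon$ whenever $\alpha=o(\alpha_N^\star)$. Escapes toward large scales become rare, but they still dominate the average gap.

Next we change the estimator or the optimizer.

**Theorem 3.**

(i) *Consider Adam with the DREP estimator, and fix any $\eta>0$ and $\phi_0$. There is $C$ such that, for all sufficiently large $N$ and all $\alpha\in[0,1/2]$, almost surely*

$$\sup_{t\ge0}\Delta_N^{(\alpha)}(\phi_t)\le C(\alpha+1/N).$$

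(ii) *Consider plain SGA with the REP estimator and $\alpha=0$. For each sufficiently small $\eta$, there is $C$ such that $\overline G_N^{(0)}\le C/N$ for all sufficiently large $N$ and every $\phi_0$.*

The two parts are proved in Appendices D.3 and D.5.

In (ii), the mean and the variance of the gradient are both of order $1/N$ at a fixed $\phi$. The long-run accuracy of plain SGA depends on their ratio, which does not vanish. A vanishing SNR alone therefore does not loosen the trained bound.

### 3.5 Discussion and practical guidance

| Optimizer | Estimator | $\alpha$ | Trained gap |
|---|---|---|---|
| Adam | REP | $0$ | $N^{-\lambda\pm\epsilon}$ |
| Adam | REP | best choice | $\asymp\sqrt{\log N/N}$ (for $p$ outside the family) |
| Adam | DREP | $0$ | $O(1/N)$ |
| Plain SGA | REP | $0$ | $O(1/N)$ |

**Choice of estimator.** Under Adam, the advantage of DREP over REP is polynomial in $N$, even after tuning $\alpha$. It does not require the family to contain the posterior. If only REP is available, $\alpha$ should be a sufficiently large multiple of $\sqrt{\log N/N}$.

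**Scope.** We let $N\to\infty$ at a fixed step size. The constants, including $\delta$ and the size of $N$ required, depend on $\eta$. Step sizes that decay with $t$ or $N$ are not covered. A numerical offset in Adam's denominator would start to matter once it is comparable to $N^{-1/2}$. We report no numerical experiments, and the theorems do not locate the $N$ at which the effect becomes visible.

## 4 Conclusion

The tightness of an importance-weighted bound depends on how its variational density is trained. For a learned Gaussian scale, we found the tightness exponent under Adam with REP gradients, the optimal order of $\alpha$, and two ways to recover the rate $1/N$. Natural next steps are families with several learned scales, whose gradient noises are correlated, and the joint learning of model parameters.

## Appendix A. Estimates at a Fixed Parameter

Throughout the appendix, $N$ is large and $\alpha\in[0,1/2]$ unless stated otherwise. Positive constants $c,C$ may change from line to line and do not depend on $N,\alpha,\phi$ or $h$. Constants $c_h,C_h$ may depend on $h$. We write $\|\cdot\|_k$ for the $L^k$ norm.

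### A.1 Preliminaries

Let $p_{\alpha,\phi}$ be the density proportional to $p^{1-\alpha}q_\phi^\alpha$. Put $W=p_{\alpha,\phi}/q_\phi$, $W_j=W(Z_j)$ and

$$\overline W=\frac1N\sum_jW_j,\qquad \overline X=\frac1N\sum_jW_j\psi(Z_j),\qquad g=g^{\mathrm{REP}}=\overline X/\overline W .$$

Fix a centered ball $\mathcal B$ with $p(\mathcal B^c)\le1/8$. Fix $\phi_1\ge\phi_-$ such that $e^{-2\phi_1}\le\mu/2$ and $q_{\phi_1}(\mathcal B)\le1/2$. For $\phi\ge\phi_1$ we then have $\tilde\psi(z)\le-\mu|z|^2/2$.

By (A1), $\mu|z|^2/2\le V(z)-V(0)\le K|z|^2/2$. Hence $ce^{-K|z|^2}\le p_{\alpha,\phi}(z)\le Ce^{-\mu|z|^2/4}$, and

$$ce^{d\phi}e^{-K|z|^2/2}\le W(z)\le Ce^{d\phi}\exp\{-(1-\alpha)(\mu-e^{-2\phi})|z|^2/2\}.\tag{11}$$

For $k\in\{1,2,3\}$, (A2) gives

$$k(1-\alpha)(\mu-e^{-2\phi})+e^{-2\phi}\ge\min(\mu/2,\,3\mu-2e^{-2\phi_-})>0 .$$

Therefore

$$\mathbb E[W_1^k(1+|Z_1|)^6]\le Ce^{(k-1)d\phi}.\tag{12}$$

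Since $\mathbb EW_1=1$, this and Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, give

$$\operatorname{Var}\overline W\le C\rho,\qquad \mathbb P(\overline W<1/2)\le e^{-c/\rho}.\tag{13}$$

The identity $\int\operatorname{div}(z\,p_{\alpha,\phi})=0$ reads $\mathbb E\overline X=\alpha\int\tilde\psi\,p_{\alpha,\phi}$. Thus

$$|\mathbb E\overline X|\le C\alpha,\qquad\text{and}\qquad \mathbb E\overline X\le-c\alpha\ \text{ if }\phi\ge\phi_1.\tag{14}$$

By dominated convergence, $\Gamma(\alpha,\phi)=e^{-d\phi}\operatorname{Var}(W_1\psi(Z_1))$ extends continuously to the compact set $[0,1/2]\times[\phi_-,\infty]$. It is positive at finite $\phi$ because $\psi$ changes sign. At $\phi=\infty$ it equals $(2\pi)^{d/2}\int p_{\alpha,\infty}^2\psi^2>0$, where $p_{\alpha,\infty}\propto p^{1-\alpha}$. So $c\le\Gamma(\alpha,\phi)\le C$. Write $\Gamma=\Gamma(0,\infty)$. The Berry–Esseen theorem and (12) yield

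$$\sup_x\Big|\mathbb P\big(\overline X-\mathbb E\overline X\le x\sqrt{\Gamma(\alpha,\phi)\rho}\big)-\mathbb P(\zeta_0\le x)\Big|\le C\sqrt\rho.\tag{15}$$

Let $Z_*$ be the sample closest to the origin. The probability that $e^{-\phi}|Z_*|>x$ is at most $e^{-cNx^d}$ for $x\le1$. For $x>1$ it is at most $e^{-c(N-1)}\mathbb P(e^{-\phi}|Z_1|>x)$. Integrating these bounds gives

$$\big\||Z_*|^2\big\|_4\le C\rho^{2/d}.\tag{16}$$

### A.2 The gap

**Lemma 1.**

(i) $\Delta_N^{(\alpha)}(\phi)\le C\alpha(1+\phi-\phi_-)+C(\rho+\rho^2)$.

(ii) *If $\phi\ge\phi_1$, then $\Delta_N^{(\alpha)}(\phi)\ge ce^{-C/\rho}$.*

(iii) *If $p$ is not in the family, then $\Delta_N^{(\alpha)}(\phi)\ge c\alpha$ for all $\alpha\in[0,1)$.*

*Proof.* (i) We have

$$(1-\alpha)\Delta_N^{(\alpha)}=-\log\int p^{1-\alpha}q_\phi^\alpha-\mathbb E\log\overline W.$$

By Jensen's inequality, the first term is at most $\alpha\,\mathrm{KL}(p\|q_\phi)\le C\alpha(1+\phi-\phi_-)$. By (11),

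$$-\log\overline W\le C-\log\rho+K|Z_*|^2/2 .$$

Together with (16), this settles $\rho\ge1$. For $\rho\le1$, the same bound, (13) and Cauchy–Schwarz give

$$-\mathbb E\log\overline W=\mathbb E[\overline W-1-\log\overline W]\le 2\operatorname{Var}\overline W+\mathbb E[-\log\overline W;\ \overline W<1/2]\le C\rho .$$

(ii) By (2) we may take $\alpha=0$. No sample falls in $\mathcal B$ with probability $(1-q_\phi(\mathcal B))^N\ge e^{-C/\rho}$. Given this event, $\overline W$ has mean $p(\mathcal B^c)/q_\phi(\mathcal B^c)\le1/4$, so $\overline W\le1/2$ with conditional probability at least $1/2$. The variable $\overline W-1-\log\overline W$ is nonnegative, and is at least $c$ when $\overline W\le1/2$.

(iii) For $\alpha\le1/2$ we have $p^{1-\alpha}q_\phi^\alpha\le(1-2\alpha)p+2\alpha\sqrt{pq_\phi}$. Hence (2) gives $\Delta_N^{(\alpha)}\ge\alpha\int(\sqrt p-\sqrt{q_\phi})^2$. This integral is continuous and positive in $\phi$, and tends to $2$ at infinity. For $\alpha>1/2$, use monotonicity in $\alpha$. ∎

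### A.3 The REP estimator

Define the scale $s>0$ by $s^2=\alpha^2+\rho$ if $\rho\le1$, and $s^2=\alpha^2+\rho^{4/d}$ if $\rho\ge1$. Put $\xi=g/s$.

**Lemma 2.** *There is $\kappa\in(0,1/6]$ such that the following hold.*

(i) $\mathbb E\xi^2\le C$.

(ii) *If $\phi\to\infty$, $\rho\to0$ and $\alpha^2/\rho\to0$, then $\xi$ converges in law to $\mathcal N(0,\Gamma)$.*

(iii) *If $\rho\le1$, then $\mathbb P(1\le\xi\le6)\ge ce^{-C\alpha^2/\rho}-C\sqrt\rho$.*

(iv) *If $\phi\ge\phi_1$, then $\mathbb P(\kappa\le-\xi\le1/\kappa)\ge\kappa$ and $\mathbb P(g>0)\le e^{-c\alpha^2/\rho}$.*

(v) *$g\le d$ and $\mathbb P(g>-1)\le C/\rho$.*

(vi) *If $\alpha=0$ and $\phi\ge\phi_1$, then $\mathbb Eg\le-c\min(\rho,1/\rho)$.*

*Proof.* (i) We first show that $\|g\|_4\le C(1+1/\rho+\rho^{2/d})$, starting from $|g|\le d+K\sum_j\pi_j|Z_j|^2$. If $\phi\le\phi_1$, the right side has $L^4$ norm at most $CN\le C/\rho$.

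If $\phi\ge\phi_1$, then (11) gives $\pi_j\le W_j/W(Z_*)\le Ce^{-\mu|Z_j|^2/16}$ whenever $|Z_j|^2\ge8K|Z_*|^2/\mu$. Hence

$$\sum_j\pi_j|Z_j|^2\le C|Z_*|^2+C\sum_j|Z_j|^2e^{-\mu|Z_j|^2/16}.$$

The last sum has bounded, nonnegative, independent terms and mean at most $C/\rho$. Its $L^4$ norm is thus at most $C(1+1/\rho)$, and (16) gives the claimed bound.

This proves (i) for $\rho\ge1$. For $\rho\le1$, use (13), (14) and

$$\mathbb Eg^2\le4\mathbb E\overline X^2+\|g\|_4^2\,\mathbb P(\overline W<1/2)^{1/2}.$$

(ii) This follows from (13), (14) and (15).

(iii) By (14) and (15), $\mathbb P(2s\le\overline X\le3s)\ge ce^{-C\alpha^2/\rho}-C\sqrt\rho$. By (13), $\mathbb P(|\overline W-1|>1/2)\le C\rho$.

(iv) In view of (i) and Chebyshev's inequality, the first claim follows from $\mathbb P(\xi\le-c)\ge c$. Take a small constant $\rho_*\le1$.

If $\rho\le\rho_*$, then (13)–(15) show that, with probability at least $1/10$, both $\overline X\le-c\alpha-c\sqrt\rho$ and $\overline W\le2$.

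If $\rho\ge\rho_*$, the ball $\{|z|^2\le d/\mu+\rho^{2/d}\}$ has $q_\phi$-mass at most $C/N$. With probability at least $c$ it contains no sample, and then $g\le-\mu\rho^{2/d}\le-cs$.

For the second claim, the variable $W_1\psi(Z_1)$ is at most $Ce^{d\phi}$. Its second moment is at most $Ce^{d\phi}$ and its mean is at most $-c\alpha$. Apply Chernoff's bound with parameter a small multiple of $\alpha e^{-d\phi}$, using $e^x\le1+x+x^2$ for $x\le1$.

(v) We have $\psi\le d$. The event $g>-1$ requires a sample with $|Z_j|^2<(d+1)/\mu$, which has probability at most $CNe^{-d\phi}$.

(vi) Let $\Sigma=\sum_{j\ge2}W_j$. We have $p\psi=\operatorname{div}(zp)$ and $\langle z,\nabla W\rangle=W\tilde\psi$. Integration by parts gives the identity of Tucker et al. (2019):

$$\mathbb Eg=N\,\mathbb E\int\frac{\operatorname{div}(zp)}{W(z)+\Sigma}\,dz=N\,\mathbb E[\pi_1^2\tilde\psi(Z_1)].$$

Boundary terms vanish because $p/(W+\Sigma)\le q_\phi$. On $\{|Z_1|\le1,\ \Sigma\le2N\}$, (11) gives $\pi_1\ge c\min(\rho,1)$. Moreover, $\mathbb P(\Sigma\le2N)\ge1/2$ and $N\mathbb E[|Z_1|^2;|Z_1|\le1]\ge c/\rho$. Conclude with $\tilde\psi\le-\mu|z|^2/2$. ∎

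## Appendix B. Proof of Proposition 1

Put $\tilde\beta=(1+\beta_2)/2$. Here and in Appendix C, $h$ is small enough that $e^{4C_0h}\le\min(2,\tilde\beta/\beta_2)$. For a sequence $x=(x_l)_{l\ge0}$, set

$$c_l(x)=\frac{a_lx_l}{(\sum_kb_kx_k^2)^{1/2}},\qquad p_l(x)=\frac{b_lx_l^2}{\sum_kb_kx_k^2},\qquad H(x)=\sum_lc_l(x).$$

Then $|c_l|\le C\vartheta^l$, $\sum_l|c_l|\le C_0$ and $\sum_lp_l=1$. Denote the values at $x=(\zeta_{t-l})_l$ by $c_{t,l}$, $p_{t,l}$ and $\bar u_t=\bar m_t/\sqrt{\bar v_t}$.

**Step 1: the initial state is forgotten.** For $t\le0$, put $y_t=y_0$ and $g_t=(\Gamma e^{y_0})^{1/2}\zeta_t$. Let $\tilde u_t=H((g_{t-l})_l)$. This is the output of (5) for the same $g_1,g_2,\dots$, but with an initial state whose second component is $\Gamma e^{y_0}\bar v_0$.

Replacing an initial state $(m_0,v_0)$ by $(0,0)$ changes the output at time $t$ by at most $2C_0\big(\beta_2^tv_0/(b_0g_t^2)\big)^{1/2}$. Since $y_{t-1}\ge y_0-C_0ht$,

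$$|u_t-\tilde u_t|\le C\min\Big(1,\ \tilde\beta^{t/2}(h^{-3}+\bar v_0)^{1/2}/|\zeta_t|\Big).$$

Using $\min(1,x^2)\le\sqrt x$ and $\mathbb E|\zeta_t|^{-1/2}<\infty$, we get $\sum_{t\ge1}\|u_t-\tilde u_t\|_2\le C\log(1/h)$.

**Step 2: expansion.** Let $\delta_l=y_{t-1}-y_{t-1-l}$, so that $|\delta_l|\le C_0hl$. Define

$$f(\theta)=H\big((\zeta_{t-l}e^{-\theta\delta_l/2})_l\big),\qquad\theta\in[0,1].$$

By homogeneity, $f(0)=\bar u_t$ and $f(1)=\tilde u_t$. Along this path, with $\bar\delta=\sum_lp_l\delta_l$, we have $c_l'=-c_l(\delta_l-\bar\delta)/2$ and $p_l'=-p_l(\delta_l-\bar\delta)$. Hence

$$f'=-\frac12\sum_l(c_l-fp_l)\delta_l,\qquad |f''|\le C\sum_l(|c_l|+p_l)\delta_l^2 .$$

Uniformly in $\theta$,

$$|c_l|+p_l\le C\vartheta^l+\min(1,\tilde\beta^l\zeta_{t-l}^2/\zeta_t^2),$$

and the right side has $L^2$ norm at most $Ce^{-cl}$. It follows that $\|\tilde u_t-\bar u_t\|_2\le Ch$ and $\|\tilde u_t-\bar u_t-f'(0)\|_2\le Ch^2$.

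Fix $\tau>0$, on which constants may now depend. By Step 1, $\sum_{1\le t\le\tau/h^2}\|u_t-\bar u_t\|_2\le C/h$. In $f'(0)$, replace $\delta_l=h\sum_{i=1}^lu_{t-i}\mathbf 1_{\{i<t\}}$ by $h\sum_{i=1}^l\bar u_{t-i}$. By Cauchy–Schwarz, the resulting $L^1$ errors, summed over $t\le\tau/h^2$, are at most $Ch\sum_le^{-cl}l(1/h+l)\le C$. Consequently,

$$h\sum_{1\le t\le\tau/h^2}\mathbb E\Big|u_t-\bar u_t+\frac h2Y_t\Big|\le Ch\log(1/h),\qquad Y_t:=\sum_{i\ge1}\bar u_{t-i}\sum_{l\ge i}(c_{t,l}-\bar u_tp_{t,l}).\tag{17}$$

**Step 3: the fluctuation.** Let $A_k=\sum_lc_{k+l,l}=\zeta_k\sum_la_l\bar v_{k+l}^{-1/2}$. Since $|c_{t,l}|\le C\vartheta^l$, the sums $\sum_{t=1}^T\bar u_t$ and $\sum_{k=1}^TA_k$ differ by at most $C$.

Each $A_k$ is the sign of $\zeta_k$ times a bounded function of $(|\zeta_j|)_j$. Thus $(A_k)$ is a stationary, ergodic, square-integrable martingale difference sequence. Such sequences satisfy the functional central limit theorem with variance $\mathbb EA_0^2$ (Billingsley, 1999, Theorem 18.3).

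Given all the $|\zeta_j|$ and the signs up to time $0$, the mean of $\bar u_0\bar u_i$ is $R_i$. Therefore

$$\mathbb EA_0^2=\lim_{T\to\infty} T^{-1}\mathbb E\Big(\sum_{t=1}^T\bar u_t\Big)^2=\sigma^2 .$$

**Step 4: the drift.** We have $\sum_{l\ge i}c_{t,l}=\beta_1^i\bar m_{t-i}/\sqrt{\bar v_t}$ and $\sum_{l\ge i}p_{t,l}=\beta_2^i\bar v_{t-i}/\bar v_t$. The same conditioning gives $\mathbb EY_t=\lambda\sigma^2$. By the ergodic theorem, $h^2\sum_{k\le t/h^2}Y_k\to\lambda\sigma^2t$ locally uniformly. With (17) and Step 3, this proves (i).

**Step 5: bounds on $\lambda$.** For $i\ge1$, the factor $1-\beta_2^i\bar v_0/\bar v_i$ lies in $(0,1)$. Also $R_i\ge0$ and $\mathbb ER_0>0$. The first claims of (ii) follow from (9).

The variable $\bar v_i-\beta_2^i\bar v_0$ is nonnegative, independent of $(\bar m_0,\bar v_0)$, and has mean $1-\beta_2^i\le ib_0$. Hence

$$\lambda\sigma^2\le\mathbb E[\bar m_0^2\bar v_0^{-2}]\ b_0\sum_{i\ge1}ik^i .$$

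By sign symmetry, and because $\bar v_0^{-2}$ decreases in each $\zeta_{-l}^2$,

$$\mathbb E[\bar m_0^2\bar v_0^{-2}]=\sum_la_l^2\,\mathbb E[\zeta_{-l}^2\bar v_0^{-2}]\le\frac{1-\beta_1}{1+\beta_1}\,\mathbb E\bar v_0^{-2}.$$

Concavity of the logarithm gives $\mathbb Ee^{-x\bar v_0}=\prod_l(1+2b_lx)^{-1/2}\le(1+2b_0x)^{-1/(2b_0)}$. Thus

$$\mathbb E\bar v_0^{-2}=\int_0^\infty x\,\mathbb Ee^{-x\bar v_0}\,dx\le\frac1{(1-2b_0)(1-4b_0)}.$$

Under the probability measure $\zeta_0^2\,d\mathbb P$, each $\bar v_l$ has mean at most $1+2b_0$. Jensen's inequality then yields $\sigma^2=\mathbb EA_0^2\ge1/(1+2b_0)$. This proves (10). At $(0.9,0.999)$, its three factors are at most $1/19$, $0.0927$ and $1.009$, and their product is below $0.005$. ∎

## Appendix C. Preliminary Results on Adam with the REP Estimator

Let $s_t$ be the scale $s$ at $\phi_t$, and set $r_t=v_t/s_t^2$ and $\xi_t=g_t/s_{t-1}$. Then $S_t=(y_t,u_t,r_t)$ is a Markov chain. We denote its kernel by $P$ and allow any starting state with $|u|\le C_0$. A state is *regular* if $r\le h^{-3}$.

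Since $\log s^2$ is $4$-Lipschitz in $y$ and $|y_t-y_{t-1}|\le C_0h$,

$$r_t\le\tilde\beta r_{t-1}+2\xi_t^2.\tag{18}$$

By Lemma 2(i), $\sup_t\mathbb Er_t\le C$ when $r_0=0$. Also, any step with $\xi_t^2\le(1-\tilde\beta)h^{-3}/2$ preserves regularity.

### C.1 Monotone steps

To account for momentum, put

$$y^+=y+\frac{h\vartheta}{1-\vartheta}\max(u,0),\qquad y^-=y+\frac{h\vartheta}{1-\vartheta}\min(u,0).$$

By (7), for any sequence of gradients and any $h$,

$$\begin{aligned}y_t^+&\le y_{t-1}^+-h|e_t|&&\text{if }g_t\le0\text{ and the floor in (6) is inactive},\\ y_t^-&\ge y_{t-1}^-+h|e_t|&&\text{if }g_t\ge0.\end{aligned}\tag{19}$$

Call step $t$ an *up-step* if $\xi_t\in[\kappa,1/\kappa]$, and a *down-step* if $-\xi_t\in[\kappa,1/\kappa]$. In either case $|e_t|\ge c(1+r_{t-1})^{-1/2}$, and regularity is preserved for small $h$.

From a regular state, an up-step therefore raises $y^-$ by at least $c_h$. A down-step away from the floor lowers $y^+$ by at least $c_h$.

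### C.2 The diffusive range

For $L>0$, let $\mathcal Z$ be the set of regular states with

$$\log(\alpha^2+1/N)+L\le y\le-L .$$

**Lemma 3.** *One can choose $L=L(h)$ so that the following holds. As $h\to0$, for any choice of $N$, $\alpha$ and $S_0\in\mathcal Z$ depending on $h$, the process $(y_{\lfloor t/h^2\rfloor}-y_0)_t$ converges in law to $X$.*

*Proof.* Fix $h$ and $n=\lceil h^{-3}\rceil$. Take any sequence of configurations with $S_0\in\mathcal Z$ and $L\to\infty$. During $n$ steps, $y$ moves by a bounded amount. The floor is thus eventually inactive, and the conditions of Lemma 2(ii) hold uniformly over the reachable states. Hence $(\xi_1,\dots,\xi_n)$ converges in law to i.i.d. $\mathcal N(0,\Gamma)$ variables.

The path $(y_t-y_0)_{t\le n}$ is a function of $(u_0,r_0,\alpha^2e^{-y_0},\xi_1,\dots,\xi_n)$, continuous wherever $\xi_1\ne0$. The pair $(u_0,r_0)$ ranges over a compact set. For $L$ large enough, the law of this path is therefore within Prokhorov distance $h$, in the supremum norm, of the law in Proposition 1(i) with the same $(u_0,r_0)$. Take such an $L$ as $L(h)$ and apply that proposition. ∎

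### C.3 Lyapunov functions

For a fixed $a\in(0,2]$, on which constants may depend, set

$$U_a=e^{ay^+}\big(1+h^{3/2}\sqrt r\big).$$

Let $\nu\in\{1,\dots,n\}$ be a stopping time, and let $M$ be a deterministic upper bound on $e^{a(y^+_\nu-y^+_0)}$. By (18),

$$\sqrt{r_\nu}\le\tilde\beta^{\nu/2}\sqrt{r_0}+\Big(2\sum_{t\le n}\xi_t^2\Big)^{1/2}.$$

Each increment of $y^+$ is at most $Ch$. With $\theta_0=\tilde\beta^{1/4}<1$ and $h$ small, it follows that

$$e^{-ay_0^+}\,\mathbb EU_a(S_\nu)\le\mathbb Ee^{a(y_\nu^+-y_0^+)}+h^{3/2}\big(\theta_0\sqrt{r_0}+CM\sqrt n\big).\tag{20}$$

**Lemma 4.** *For small $h$, there are $\theta<1$ and $\bar y\ge0$, independent of $N$ and $\alpha$, with the following properties. Let $\mathcal C$ be the set of regular states with $y\le\bar y$.*

(i) *$PU_a\le\theta U_a$ outside $\mathcal C$.*

(ii) *Let $\nu=\inf\{t:|y_t-y_0|\ge1\}\wedge\lfloor h^{-2}\rfloor$. If $a<\lambda$ and $S_0\in\mathcal Z$, then $\mathbb EU_a(S_\nu)\le\theta U_a(S_0)$.*

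*Proof.* (i) Write $x=h^{3/2}\sqrt{r_0}$ and $J=\mathbb Ee^{a(y_1^+-y_0^+)}$. By (20), it suffices to show that

$$J+\theta_0x+C_1h^{3/2}\le\theta(1+x),$$

where $C_1$ is a constant. If the state is not regular, then $x>1$ and this follows from $J\le1+Ch$.

Now let the state be regular, so that $x\le1$, and let $y_0>\bar y$. By Lemma 2(v), we can choose $\bar y$ so that $\mathbb P(g_1>0)\le h^2$. Then (19) gives $J\le1+Ch^2$. There are two cases.

- If $(1-\theta_0)\sqrt{r_0}\ge C_1+1$, the left side is at most $1+x+Ch^2-h^{3/2}$.
- Otherwise $r_0\le C$. A down-step has probability at least $\kappa$ and lowers $y^+$ by at least $ch$. The left side is then at most $1+x-ch+Ch^{3/2}$.

Since $1+x\le2$, either bound suffices.

(ii) Let $\nu'$ be the minimum of $1$ and the exit time of $X$ from $(-1,1)$. The stopped value is an almost surely continuous functional of $X$. By Lemma 3, the first term on the right of (20) converges to $\mathbb Ee^{aX_{\nu'}}$, uniformly over $\mathcal Z$. This limit is less than $1$, because $e^{aX_t+a(\lambda-a)\sigma^2t/2}$ is a martingale. Finally, $M\le C$ and $h^{3/2}\sqrt n\le h^{1/2}$. ∎

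## Appendix D. Proofs of the Theorems

For a nonnegative function $f$ and a Markov chain $(S_t)$, write

$$\langle f\rangle=\limsup_{T\to\infty} T^{-1}\sum_{t<T}\mathbb Ef(S_t).$$

We repeatedly use the following telescoping fact. If the kernel $Q$ of the chain satisfies $QF\le F-f+f'$ for nonnegative finite functions, then $\langle f\rangle\le\langle f'\rangle$.

### D.1 Lower bounds in Theorems 1 and 2(i)

Let $\alpha^2N\le A_-^2\log N$ and $\lambda'=\lambda+\epsilon/2$. At any time $t$, the state is regular with probability at least $1/2$ if $h$ is small. From a regular state, we bound the probability of reaching $\{y>-L\}$ in two stages. Either stage is skipped if its target has already been reached.

**First stage: reaching $y_*=\log(\alpha^2+1/N)+L$.** Below $y_*$ we have $c/N\le\rho\le C_h\log N/N$. If $A_-$ is small, Lemma 2(iii) shows that an up-step has conditional probability at least $ce^{-C\alpha^2/\rho}$.

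After $k$ consecutive up-steps, $\rho\ge ce^{c_hk}/N$. Thus at most $C_h(1+\log(1+\alpha^2N))$ up-steps are needed, and the sum of $\alpha^2/\rho$ along them is at most $C_h\alpha^2N$. This stage therefore succeeds, and ends in a regular state, with probability at least $c_he^{-C_h\alpha^2N}$.

**Second stage: crossing $\mathcal Z$.** Since $\mathbb P(\sup_tX_t>1)=e^{-\lambda}$, we can fix $\tau$ such that $\mathbb P(\sup_{t\le\tau}X_t>1)>e^{-\lambda'}$. By Lemma 2(i) and (18), regularity is lost within $\tau/h^2$ steps with probability at most $C\tau h$.

Lemma 3 now gives the following for small $h$. From any state of $\mathcal Z$, with probability at least $e^{-\lambda'}$, the chain raises $y$ by more than $1$ within $\tau/h^2$ steps and is then regular. At most $\log N$ consecutive successes bring it to $\{y>-L\}$.

By the strong Markov property, the chain visits $\{y>-L\}$ during $[t,t+C_h\log N]$ with probability at least

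$$c_hN^{-\lambda'}e^{-C_h\alpha^2N}.$$

At such a visit, the gap is at least $c_h$ by Lemma 1(ii). Moreover,

$$\mathrm{KL}(q_\phi\|p)\ge\mu de^{2\phi}/2-d\phi-C\ge c_hN^{2/d}.$$

This proves the last assertion of Theorem 1. Summing over disjoint time windows gives

$$\underline G_N^{(\alpha)}\ge c_hN^{-\lambda'}e^{-C_h\alpha^2N}/\log N,$$

which implies both lower bounds. ∎

### D.2 Upper bound in Theorem 1

Let $\alpha=0$. Lemma 4(i) and (20) give $PU_2\le\theta U_2+C_h$. By Lemma 1(i), $\overline G_N^{(0)}\le C_h$, which suffices if $\lambda\le\epsilon/2$.

Otherwise put $a=\lambda-\epsilon/2$. We observe the chain at state-dependent times, as in Meyn and Tweedie (1994). Let $\mathcal M=\mathcal C\cap\{y>-L\}$ and $\delta_0=e^{-aL}$, so that $U_a\ge\delta_0$ on $\mathcal M$.

By Appendix C.1, there is $n$ independent of $N$ such that $n$ down-steps from $\mathcal M$ lead to $U_a\le\delta_0/2$. This event has probability at least $\kappa^n$.

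Let $Q$ be the kernel that runs the chain for $\nu$ steps from $\mathcal Z$, for $n$ steps from $\mathcal M$, and for one step from any other state. Then

$$\begin{aligned}Q(U_a\wedge\delta_0)&\le U_a\wedge\delta_0-\tfrac12\kappa^n\delta_0\mathbf 1_{\mathcal M}+C_hN^{-a},\\ QU_a&\le\theta U_a+C_h\mathbf 1_{\mathcal M}+C_hN^{-a},\\ QU_2&\le\theta U_2+C_hU_a .\end{aligned}$$

To check the first two inequalities, distinguish three regions.

- On $\mathcal Z$ and outside $\mathcal C$, use Lemma 4 and Jensen's inequality.
- On $\mathcal M$, use the choice of $n$ and (20).
- On the rest of $\mathcal C$, we have $y<L-\log N$, so (20) gives $QU_a\le C_hN^{-a}$.

The third inequality is Lemma 4(i) outside $\mathcal C$. On $\mathcal C$, (20) gives $QU_2\le C_he^{2y^+}\le C_hU_a$.

Applied in order, these inequalities show that $\langle\mathbf 1_{\mathcal M}\rangle$, $\langle U_a\rangle$ and $\langle U_2\rangle$ are at most $C_hN^{-a}$ for the chain with kernel $Q$.

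Each transition of $Q$ consists of between $1$ and $C_h$ steps. By Lemma 1(i), the total gap over these steps is at most $C_h(U_a+U_2)$, evaluated at the starting state. The first $T$ transitions cover the first $T$ steps. Hence $\overline G_N^{(0)}\le C_hN^{-a}\le N^{-\lambda+\epsilon}$. ∎

### D.3 Proof of Theorem 3(i)

Let

$$y^\dagger=d\phi_1-\log N+\frac{C_0h}{1-\vartheta}.$$

For any gradients and any $h$, we claim that

$$y_t^+\le\max(y_{t-1}^+,\,y^\dagger)\qquad\text{unless }\phi_{t-1}\ge\phi_1\text{ and }g_t>0.\tag{21}$$

If $\phi_{t-1}<\phi_1$ or the floor is active, then $y_t^+\le y^\dagger$. The remaining case is (19).

For $\phi\ge\phi_1$ we have $\tilde\psi\le0$, so $g^{\mathrm{DREP}}\le0$ and the exception in (21) never occurs. Thus

$$\phi_t\le\max\big(\phi_0,\ \phi_1+C_0\eta/(1-\vartheta)\big)\qquad\text{for all }t.$$

Lemma 1(i) concludes the proof. ∎

### D.4 Proof of Theorem 2(ii) and (iii)

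Let $\mathcal T=\{y^+\le y^\dagger\}$. By (21) and Lemma 2(iv), the probability of leaving $\mathcal T$ in one step is at most $e^{-c\alpha^2N}$. The expected number of entrances into $\mathcal T$ up to time $T$ is therefore at most $1+Te^{-c\alpha^2N}$.

Outside $\mathcal T$ we have $\phi>\phi_1+C_0\eta$. There, down-steps have probability at least $\kappa$ and the floor is inactive. From $\mathcal C\setminus\mathcal T$, the chain thus enters $\mathcal T$ within $n=\lceil C_h\log N\rceil$ steps with probability at least $\kappa^n$. Comparing with the number of entrances gives

$$\langle\mathbf 1_{\mathcal C\setminus\mathcal T}\rangle\le n\kappa^{-n}e^{-c\alpha^2N}.$$

Put $F=U_2\mathbf 1_{\mathcal T^c}$. Use Lemma 4(i) and (20) outside $\mathcal T$, and Cauchy–Schwarz with (18) on $\mathcal T$. This yields

$$PF\le\theta F+C_h\mathbf 1_{\mathcal C\setminus\mathcal T}+C(1+r)^{1/2}e^{-c\alpha^2N/2}.$$

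Since $\sup_t\mathbb Er_t\le C$, we obtain $\langle F\rangle\le N^{C_h}e^{-c\alpha^2N/2}$. This is at most $N^{-3}$ if $\alpha\ge A_+\alpha_N^\star$ and $A_+$ is large.

By Lemma 1(i), the gap is at most $C(\alpha+1/N)$ on $\mathcal T$. Elsewhere it is at most $Ce^{2d\phi}\le CN^2F$. This proves (ii), and with it the upper bound in (iii).

For the lower bound in (iii), decrease $A_-$ until $\lambda+\epsilon+CA_-^2<1/2$, where $C$ is the constant in (i). If $\alpha\le A_-\alpha_N^\star$, then (i) gives $\underline G_N^{(\alpha)}\ge\alpha_N^\star$ for large $N$. Otherwise, Lemma 1(iii) gives $\underline G_N^{(\alpha)}\ge cA_-\alpha_N^\star$. ∎

### D.5 Proof of Theorem 3(ii)

Let $P$ now denote the kernel of plain SGA, take $\eta\le d^{-2}$, and set

$$f(\phi)=\cosh\big(2d\max(\phi-\phi_1,0)\big).$$

The floor does not change the value of $f$. The derivative $f'$ is locally Lipschitz, with $0\le f'\le2df$ and $f''\le4d^2f$ almost everywhere. On $[\phi_1+1,\infty)$ we also have $f'\ge df$.

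Suppose first that $\rho\ge\rho_1$, where $\rho_1\ge1$ is a large constant independent of $\eta$. By Lemma 2(v),

$$Pf/f\le e^{-d\eta}+\frac C{\rho_1}\big(e^{2d^2\eta}-e^{-d\eta}\big)\le1-c\eta .$$

Now suppose that $\rho\le\rho_1$. Since $g\le d$ and $f$ is nondecreasing, Taylor's formula and Lemma 2(i) and (vi) give

$$Pf\le f+\eta f'\,\mathbb Eg+C\eta^2f\,\mathbb Eg^2\le f-c\eta\rho f'+C\eta^2\rho f .$$

Here we used that $f'=0$ for $\phi\le\phi_1$.

On $\{\phi\le\phi_1+1\}$ we have $\rho f\le C/N$. For small $\eta$, the two cases therefore combine into

$$Pf\le f-c\eta f\min(\rho,1)+C\eta/N .$$

Hence $\langle f\min(\rho,1)\rangle\le C/N$. Finally, $f\ge1$ and $f\ge c\rho^2$, so Lemma 1(i) gives $\Delta_N^{(0)}\le Cf\min(\rho,1)$. ∎

## References

- Billingsley, P. (1999). *Convergence of Probability Measures*, 2nd ed. Wiley.
- Burda, Y., Grosse, R. and Salakhutdinov, R. (2016). Importance weighted autoencoders. *ICLR*.
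- Cattaneo, M. D. and Shigida, B. (2025). How memory in optimization algorithms implicitly modifies the loss. arXiv preprint.
- Cattaneo, M. D. and Shigida, B. (2026). The effect of mini-batch noise on the implicit bias of Adam. arXiv:2602.01642.
- Chérief-Abdellatif, B.-E., Douc, R., Doucet, A. and Marival, H. (2025). On the asymptotics of importance weighted variational inference. arXiv:2501.08477.
- Daudel, K., Benton, J., Shi, Y. and Doucet, A. (2023). Alpha-divergence variational inference meets importance weighted auto-encoders: methodology and asymptotics. *JMLR*.
- Daudel, K. and Roueff, F. (2024). Learning with importance weighted variational inference. arXiv:2410.12035.
- Daudel, K., Tran, M.-N. and Zhang, C. (2026). Control variate design for score-function gradient estimators in importance-weighted variational inference. arXiv:2602.01412.
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
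- Domke, J. and Sheldon, D. (2018). Importance weighting and variational inference. *NeurIPS*.
- Jiang, P., Matsubara, T. and Tran, M.-N. (2026). Bures-Wasserstein importance-weighted evidence lower bound: exposition and applications. arXiv:2602.04272.
- Kingma, D. P. and Ba, J. (2015). Adam: a method for stochastic optimization. *ICLR*.
- Li, X., Wen, H. and Lyu, K. (2025). Adam reduces a unique form of sharpness: theoretical insights near the minimizer manifold. *NeurIPS*.
- Li, Y. and Turner, R. E. (2016). Rényi divergence variational inference. *NeurIPS*.
- Maddison, C. J. et al. (2017). Filtering variational objectives. *NeurIPS*.
- Meyn, S. P. and Tweedie, R. L. (1994). State-dependent criteria for convergence of Markov chains. *Annals of Applied Probability*.
- Rainforth, T. et al. (2018). Tighter variational bounds are not necessarily better. *ICML*.
- Surendran, S., Godichon-Baggioni, A. and Le Corff, S. (2025). Theoretical convergence guarantees for variational autoencoders. *AISTATS*.
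- Tucker, G., Lawson, D., Gu, S. and Maddison, C. J. (2019). Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*.
- Zhang, K., Wen, H., Li, X. and Lyu, K. (2026). Fine-grained analysis of Adam's implicit bias near the minimizer manifold. arXiv:2612.00236.
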